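# The Quadratic Cost of Incremental Compression with Total Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental compression repeatedly extracts a shortest feature of a string and continues with its parameters. Its known guarantees admit partial programs as features, including a universal interpreter. We show that the guarantees do not extend to total features, and we determine the loss. For every universal prefix machine and all large $n$, some $n$-bit string of complexity $O(\sqrt n)$ cannot be shortened by more than one percent using shortest total features. If each feature may be $d$ bits longer than a shortest one, the best attainable description of an $n$-bit string of complexity at most $m$ has worst-case length $\Theta(\min\{n,m^2/d\})$. This holds for $c\log n\le m\le n$ and $c\le d\le m$, where $c$ depends only on the machine. Orthogonality fails as well: for fixed $d$, any such description that halves the length can be forced to contain $\Omega(m)$ features that pairwise share almost $m$ bits.

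**Keywords:** Incremental compression · Kolmogorov complexity · Total programs · Algorithmic statistics · Lower bounds

## 1 Introduction

Searching for a short description is easier if it can be found piece by piece. Franz [1] proposed a general scheme for this. A *feature* of $x$ is a program $f$ such that $f(p)=x$ and $l(f)+l(p)<l(x)$ for some parameter string $p$. One takes a shortest feature and repeats the procedure on $p$. Theorems 4 and 5 of [1] assert that the feature lengths add up to the complexity $K(x)$ and that the features are pairwise independent. Franz, Antonenko and Soletskyi [2] corrected the error terms and proved versions of both statements with an error of $O(\log l(x))$ per step.

They also noticed a degenerate case. A universal interpreter is a feature of every string that is compressible by more than a constant [2, Lemma 2.2]. The shortest features of all such strings therefore have bounded length and can say very little about the data. The theory of sophistication avoids this degeneracy by requiring models to be *total*, that is, to halt on every input [3, 4]. The examples that motivate [1], such as layers of neural networks, are total too. A natural improvement of [1, 2] would thus be to prove the same theorems for total features.

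We show that this is impossible and determine the worst-case loss up to a constant factor. One total program can describe $x$ in $K(x)+O(1)$ bits. Yet choosing shortest total features can cost $\Omega(K(x)^2)$ bits, or can leave a highly compressible string almost uncompressed. The lower bound holds for every universal prefix machine, every rule for breaking ties and every choice of parameters. It also holds if the features need only be shortest up to an additive constant. When that constant is large enough, we prove a matching upper bound.

The closest techniques come from algorithmic statistics, surveyed in [8]. Gács, Tromp and Vitányi [6] related minimal models to the halting problem. Antunes, Bauwens, Souto and Teixeira [5] related the length of total programs to busy beaver running times. Vereshchagin and Vitányi [7] constructed strings with any prescribed trade-off between model complexity and two-part description length. We borrow these ideas. Those results concern a single model of a fixed string, and in the sequences of improving models studied in [9] each model replaces its predecessor. Here all models are paid for, and each step acts on a new string chosen by the compressor. Our main new ingredient is a weighting argument that controls all these choices at once.

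## 2 Preliminaries

Strings are binary, $\epsilon$ is the empty string, and $l(x)$ is the length of $x$. Logarithms have base 2, and $n\ge2$ throughout. Strings are ordered by length and then lexicographically.

A prefix machine $V(f,p)$ is a machine whose halting programs $f$ form a prefix-free set for each input $p$. We fix a universal one, $U$: for every prefix machine $V$ there is a string $v$ such that $U(vf,p)$ and $V(f,p)$ agree as partial functions. Printing $t$ symbols takes at least $t$ steps. Constants depend only on $U$ unless stated otherwise.

As in [2], we write $f(p)=U(f,p)$ and
$$K(x|y)=\min\{l(f):f(y)=x\},\qquad K(x)=K(x|\epsilon),\qquad I(x:y)=K(y)-K(y|x).$$
We use two standard facts [10]. The sum $\Omega_U$ of $2^{-l(f)}$ over programs halting on $\epsilon$ is less than 1. For strings of length at most $n$, symmetry of information gives $I(x:y)=I(y:x)+O(\log n)$.

Let $\tau_n(f)$ be the largest running time of $f$ on inputs of length at most $n$. It is infinite if one of these computations diverges. Let $B(j)$ be the largest finite running time on input $\epsilon$ of a program of length at most $j$, or 0 if there is none. From $j$ and any $t\ge B(j)$ one can compute $B(0),\dots,B(j)$.

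## 3 An Example

The following informal picture explains the lower bound. Consider nested sets $A_0\supseteq A_1\supseteq\dots\supseteq A_m=\{x\}$, where $A_0=\{0,1\}^n$ and listing $A_j$ requires a number as large as $B(j)$. A total program that maps indices to elements of $A_j$ needs about $j$ bits, which it spends on a clock that runs for $B(j)$ steps.

This program becomes a feature of $x$ once $A_j$ is about $2^j$ times smaller than $A_0$. Its parameter is the index of $x$ in $A_j$. The index in turn acquires a feature at a later level $j'$, once the sets have shrunk by a further factor $2^{j'}$. The new clock contains all the information in the old one, but it is paid for in full.

If the sets shrink slowly, each clock is chosen when it barely pays for itself. With $n$ of order $m^2$, the procedure buys about $m$ clocks of about $m$ bits each. The last clock alone would have described $x$.

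This picture is not a proof. The compressor may find other features, move parts of the data into them, or add noise to the parameters. The sets must be chosen so that none of this helps.

## 4 Definitions

**Definition 1 (Steps and chains).** A *step* from $p$ is a pair $(f,q)$ with $f(q)=p$ and $l(f)+l(q)<l(p)$. We call $f$ its *feature* and $q$ its *parameter*. A *chain* from $p_0$ is a sequence $(f_1,p_1),\dots,(f_s,p_s)$, with $s\ge0$, in which $(f_i,p_i)$ is a step from $p_{i-1}$. Its *size* and *gain* are
$$L=\sum_{i=1}^s l(f_i)+l(p_s),\qquad G=l(p_0)-L.$$
A chain is *total* if all its features are total programs.

Gains add when chains are concatenated. Every step gains at least one bit, so $s\le G$.

**Definition 2 (Greedy chains).** Let $\varphi(p)$ be the length of a shortest total feature of $p$, or $\infty$ if there is none. For an integer $d\ge0$, called the *slack*, a total chain is *$d$-greedy* if
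$$l(f_i)\le\varphi(p_{i-1})+d\quad\text{for all } i.$$
The least size of a $d$-greedy chain from $x$ is denoted by $L_d(x)$.

The scheme of [1], restricted to total features, produces 0-greedy chains. It obtains each parameter from a shortest *descriptive map*, a program that computes a valid $p_i$ from $p_{i-1}$. Definition 2 allows arbitrary parameters. A lower bound on $L_d$ therefore covers all descriptive maps, as well as compressors that look ahead.

If partial features were admitted in Definition 2, the universal interpreter would give $L_d(x)\le K(x)+O(1)$ for a sufficiently large constant $d$.

## 5 The Lower Bound

All proofs are given in the appendix. We first record some standard relations between program length and running time (compare [5, 8]), with the precision needed here.

**Lemma 1 (Clocks).**

1. *For every total computable function $\Phi(t,q)$ there is a constant $c_\Phi$ with the following property. For every $j$, some total program of length at most $j+c_\Phi$ computes $q\mapsto\Phi(t,q)$ for some $t\ge B(j)$.*
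2. *There is an integer $c_1\ge1$ such that $\tau_n(f)\le B(j+c_1)$ whenever $f$ is total, $l(f)\le j$ and $j\ge c_1\log n$.*
3. *For $0\le j\le n$, the sum of $2^{-l(f)}$ over programs with $l(f)\le n$ and $B(j)<\tau_n(f)<\infty$ is at most $n^{O(1)}2^{-j}$.*

The next lemma is the core of the paper. It gives a string on which a large gain requires many slow features.

**Lemma 2 (Gain per deep feature).** *There is a constant $c$ with the following property. Let $c\log n\le h<M\le n$ be integers, and call a total program $f$ deep if $\tau_n(f)>B(h)$. Every deep program has length at least $h-c$. Moreover, there is a string $x$ of length $n$ with $K(x)\le M+c\log n$ such that, for every $d\ge0$, every $d$-greedy chain from $x$ with $k$ distinct deep features has gain*
$$G\le c\,k\,\frac{(d+1)n}{M-h}+c\,(k+1)\log n. \tag{5.1}$$

Each deep feature adds about $h$ bits or more to the size of the chain. Comparing this cost with the gain yields the main theorem.

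**Theorem 1 (Lower bound).** *There is a constant $c$ such that, whenever $c\log n\le m\le n$, some string $x$ of length $n$ satisfies $K(x)\le m$ and, for all $d\ge0$,*
$$L_d(x)\ \ge\ \frac{n}{1+c\,(d+1)\,n/m^2+c\,(\log n)/m}. \tag{5.2}$$

For $n=m^2$ and fixed $d$, this gives $L_d(x)=\Omega(m^2)$. For larger $m$, almost no compression takes place.

**Corollary 1 (Dead ends).** *Fix $d\ge0$ and $0<\eta<1$. For all sufficiently large $n$ the following hold, with constants depending also on $d$ and $\eta$.*

1. *Some $n$-bit string has $K(x)=O(\sqrt n)$ and $L_d(x)\ge(1-\eta)n$.*
2. *Some $n$-bit string has $K(x)\le\eta n$ and $L_d(x)\ge n-O(\log n)$.*

Accumulated logarithmic errors cannot account for this loss. In the second case, every $d$-greedy chain has $s=O(\log n)$ steps. Continue it until $p_s$ has no total feature. Then $K(p_s)\ge l(p_s)-O(1)$, since otherwise a program with constant output $p_s$ would be a total feature. Hence
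$$\sum_i l(f_i)+K(p_s)-K(x)\ \ge\ (1-\eta)n-O(\log n).$$
An error of $O(\log n)$ per step, as proved for partial features in [2], would allow only $O(\log^2n)$.

## 6 A Matching Upper Bound

A greedy chain might waste bits by using many features of nearly equal length, each with a tiny gain. Constant slack is enough to avoid this. Call a step $(f,q)$ from $p$ *canonical* if $q$ is the first string with $f(q)=p$. For total $f$, exhaustive search provides a descriptive map for such a step, though not necessarily a shortest one.

**Lemma 3 (Exhausting a length).** *There is a constant $c$ with the following property. For every string $p$ and integer $J\ge0$ there is a string $q$ such that:*

1. *either $q=p$, or there is a canonical step $(f,q)$ from $p$ with $f$ total and $l(f)\le J+c$;*
2. *every total chain from $q$ whose features have length at most $J$ has at most $c$ steps.*

Thus a bounded number of steps suffices to raise the length of the shortest total feature by about $d$.

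**Theorem 2 (Upper bound).** *There is a constant $c$ such that, if $l(x)=n$, $m\ge\max\{K(x),\log n\}$ and $c\le d\le m$, then $x$ has a $d$-greedy chain of size at most $c\,m^2/d$ with $O(m/d)$ steps.*

**Corollary 2 (Worst-case size).** *There is a constant $c$ such that, for $c\log n\le m\le n$ and $c\le d\le m$,*
$$\max\{L_d(x):\ l(x)=n,\ K(x)\le m\}=\Theta\!\left(\min\left\{n,\frac{m^2}{d}\right\}\right).$$

In particular, for $n=m^2$ a guarantee of size $O(m)$ requires slack $\Omega(m)$, which is of the same order as the entire description.

Theorem 2 cannot be extended to $d=0$ for all machines. Given a universal machine $U_0$, define $U(0,p)=p00$ and $U(1f,p)=U_0(f,p)$, with no other halting programs. A 0-greedy chain from $0^n$ can use only the feature $0$, so $L_0(0^n)\ge n/2$. Unlike Theorem 1, this example depends on the machine and disappears with constant slack.

## 7 Failure of Orthogonality

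All deep features know the halting problem for programs of length at most $h$. When $h$ is close to $m$, any two of them share almost $m$ bits, although the string itself contains at most $m$.

**Theorem 3 (Dependent features).** *Fix $d\ge0$ and $0<\eta<1$. There is $\gamma>0$ such that, for all sufficiently large $m$, some string $x$ with $l(x)=m^2$ and $K(x)\le m$ has the following property. Every $d$-greedy chain from $x$ of size at most $l(x)/2$ contains at least $\gamma m$ distinct features, any two of which satisfy*
$$I(f:g)\ge(1-\eta)m.$$

If $d$ is a sufficiently large constant, Theorem 2 provides such a chain with $O(m)$ steps. Two of its dependent features are then only $O(1)$ steps apart. For shortest partial features, in contrast, $I(f_i:f_j)=O(|i-j|\log l(x))$ whenever $i\ne j$ [2, Theorem 3.5].

## 8 Discussion

The guarantees of [1, 2] depend on admitting partial programs. Requiring totality removes the universal feature and leaves the length of the best description essentially unchanged. It does, however, make greedy choice quadratically expensive, because successive features must pay repeatedly for the same information.

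Our hard strings involve enormous running times, so the results do not settle what happens for efficient features. Two further questions remain. For fixed $d$ and $m\ge\sqrt n$, Theorem 1 limits the gain to $O(n^2/m^2+(n/m)\log n)$, and we do not know whether this finer bound is optimal. It is also natural to ask how much of the theory returns if a total feature may call its predecessors as subroutines.

## A Proofs

**Proof (Lemma 1).**

1. Some program $z$ of length at most $j+O(1)$ halts on $\epsilon$ after $t\ge B(j)$ steps. Let $V(z,q)$ run $z$ on $\epsilon$, count the steps $t$, and output $\Phi(t,q)$. This is a prefix machine, and universality gives the required program.

2. Suppose $l(f)\ge\log n$. Consider the machine that computes $t=\tau_{2^{l(f)}}(f)$ from $f$ and prints $0^t$. It halts only if $f(\epsilon)$ is defined, so it is a prefix machine. We obtain a halting program of length $l(f)+O(1)$ that runs for at least $t\ge\tau_n(f)$ steps. If $l(f)<\log n$, a program containing both $f$ and $n$ prints $0^{\tau_n(f)}$. Its length is $O(\log n)$, which is at most $j$ for large $c_1$.

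3. Let $\omega<1$ be the sum of $2^{-l(f)}$ over programs with $l(f)\le n$ and $\tau_n(f)<\infty$. Given $n$, $i\le n$ and the $i$-bit number $\lfloor2^i\omega\rfloor$, we can find the least $t$ for which the programs with $\tau_n(f)\le t$ contribute at least $2^{-i}\lfloor2^i\omega\rfloor$. The remaining programs contribute less than $2^{-i}$. Printing $0^t$ shows that $t\le B(i+u)$ for an integer $u=O(\log n)$ independent of $i$. If $j\ge u$, take $i=j-u$. Otherwise use $\omega<1\le2^{u-j}$. □

**Proof (Lemma 2).** Let $N=2^\nu$ with $\nu=\lceil C\log n\rceil$, where $C$ is a sufficiently large constant.

*Levels.* Consider programs with $l(f)\le n$ and $\tau_n(f)<\infty$. The *level* of such a program is the least $j\in\{1,\dots,M\}$ with $\tau_n(f)\le B(j)$, or $M+1$ if there is none. Lemma 1(3), together with $\Omega_U<1$ for $a=0$, gives
$$\sum_{f\text{ of level}>a}2^{-l(f)}\le N2^{-a}\qquad(0\le a\le M). \tag{A.1}$$
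We may assume $h\ge c_1\log n+c_1$. By Lemma 1(2), for every total $f$ and $j>h$,
$$\tau_n(f)>B(j-1)\quad\Longrightarrow\quad l(f)\ge j-c_1. \tag{A.2}$$
This proves the claim about the length of deep programs.

*Construction.* Put $r=\lceil n/(M-h)\rceil$. Let $\sigma_j=n$ for $j\le h$, and $\sigma_j=\max\{0,n-r(j-h)\}$ for $j>h$. Then $\sigma_M=\sigma_{M+1}=0$. We construct sets
$$\{0,1\}^n=A_0\supseteq A_1\supseteq\dots\supseteq A_{M+1},\qquad |A_j|=2^{\sigma_j},$$
and rational weights $w_j(y,p)\ge0$ for $l(y)=n$ and $l(p)\le n$. Start with $w_0(y,p)=1$ if $p=y$, and $w_0(y,p)=0$ otherwise.

Once stage $a$ is complete, let $P_a(p)$ be the average of $w_a(y,p)$ over $y\in A_a$. A string $p$ of length at most $n$ is *$a$-light* if
$$P_a(p)\le N2^{a-l(p)},$$
and *$a$-heavy* otherwise. For $a<b$, an *$(a,b)$-segment* is a nonempty chain such that:

- it starts at an $a$-light string;
- all its features have level at most $b$;
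- its first feature has level greater than $a$.

The features of a segment need not be total. Write $p(S)$, $L(S)$ and $G(S)$ for the starting string, size and gain of a segment $S$.

At stage $b=1,\dots,M+1$, define
$$w_b(y,q)=w_{b-1}(y,q)+N^{-3}\sum_{a=0}^{b-1}\ \sum_S w_a(y,p(S))\,2^{G(S)-(\sigma_a-\sigma_{b-1})}, \tag{A.3}$$
where $S$ ranges over the $(a,b)$-segments ending in $q$. Put $W_b(y)=\sum_qw_b(y,q)$, with $W_0=1$. Let $A_b$ consist of the $2^{\sigma_b}$ elements of $A_{b-1}$ with the smallest values of $W_b$, breaking ties lexicographically. Finally, let $x$ be the only element of $A_M=A_{M+1}$.

For $a\le M$, the stages up to $a$ can be computed from $n,h,M,\nu,a$ and any $t\ge B(a)$. The same procedure, with all simulations cut off at time $t$, also terminates when $t$ is too small. Taking $a=M$ and using Lemma 1(1) gives $K(x)\le M+O(\log n)$. Stage $M+1$ is needed only in the analysis.

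*Claim 1. The average of $W_b$ over $A_b$ is at most $b+1$.*

This is clear for $b=0$. For $a<b$ we have $A_{b-1}\subseteq A_a$, so the average of $w_a(y,p)$ over $A_{b-1}$ is at most $2^{\sigma_a-\sigma_{b-1}}P_a(p)$. An $(a,b)$-segment $S$ therefore contributes at most
$$N^{-3}P_a(p(S))\,2^{G(S)}\le N^{-2}\,2^{a-L(S)}$$
to the average of $W_b-W_{b-1}$ over $A_{b-1}$.

A segment is determined by its features and its final string $q$. It has at most $n$ steps, and $l(q)<n$. Fix the number of steps and sum $2^{-L(S)}$. The first feature contributes a factor of at most $N2^{-a}$ by (A.1). Each later feature contributes at most 1, and $q$ contributes at most $n$. Thus all $(a,b)$-segments together add at most $n^2/N$ to the average.

There are at most $n+1$ values of $a$, and we may assume $N\ge(n+1)n^2$. So the average grows by at most 1. Passing from $A_{b-1}$ to $A_b$ cannot increase it, which proves the claim.

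*Claim 2. There is an integer constant $c_2$ such that $\varphi(p)\le a+c_2$ whenever $a\le M$ and $p$ is $a$-heavy.*

Let $\ell=l(p)$. By Claim 1, $\sum_qP_a(q)\le n+1$. Hence the number $H$ of $a$-heavy strings of length $\ell$ satisfies
$$1\le H\le(n+1)2^{\ell-a-\nu}.$$
Describe $p$ by a self-delimiting header $(n,h,M,\nu,a,\ell)$, followed by its $\lceil\log H\rceil$-bit index among these strings. Let $\Phi(t,\cdot)$ decode such descriptions using the time bound $t$, and return $\epsilon$ on invalid ones. This is a total computable function that does not depend on $C$.

By Lemma 1(1), a total program of length at most $a+c_2$ maps the description to $p$. The program and the description have combined length at most
$$\ell-\nu+O(\log n+\log\nu).$$
This is less than $\ell$ for large $C$. The program is therefore a feature of $p$, as claimed.

*Cutting a greedy chain into segments.* Take a $d$-greedy chain $(f_1,p_1),\dots,(f_s,p_s)$ from $p_0=x$ with $k$ distinct deep features. We may assume $s\ge1$. Let $j_i$ be the level of $f_i$, and put $\delta=d+c_1+c_2+1$.

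Call step $i$ a *record* if $j_i>h$ and all earlier levels are less than $j_i$. Call it a *jump* if $j_i>h$ and all earlier levels are at most $j_i-\delta$. Every jump is a record. There are at most $k$ records, since their features are distinct and deep.

Start a new piece at step 1 and at every jump. This gives pieces $S_1,\dots,S_u$ with $u\le k+1$. Let $b_v$ be the largest level in $S_v$. If $S_v$ begins with a jump $i$, put $a_v=\max\{0,j_i-\delta\}$. Otherwise $v=1$, and we put $a_1=0$. The definition of a jump gives
$$a_1<b_1\le a_2<b_2\le\dots\le a_u<b_u\le M+1.$$

Each $S_v$ is an $(a_v,b_v)$-segment. The conditions on levels hold by construction, so only lightness needs checking. If $a_v=0$, then $v=1$, and $x$ is 0-light because $P_0(x)=2^{-n}$. If $a_v>0$, the piece begins with a jump $i$. Greediness and (A.2) give
$$\varphi(p_{i-1})\ge l(f_i)-d\ge j_i-c_1-d=a_v+c_2+1,$$
so $p_{i-1}$ is $a_v$-light by Claim 2.

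The weights never decrease from one stage to the next, and $w_0(x,x)=1$. Applying (A.3) to the pieces in order yields
$$w_{M+1}(x,p_s)\ge N^{-3u}\,2^{G-\Delta},\qquad\text{where}\quad \Delta=\sum_{v=1}^u(\sigma_{a_v}-\sigma_{b_v-1}).$$
By Claim 1, the left side is at most $M+2\le N$. Therefore
$$G\le\Delta+(3k+4)\nu. \tag{A.4}$$

*Bounding $\Delta$.* The number $\Delta$ is the sum of $\sigma_{j-1}-\sigma_j$ over the disjoint ranges $a_v<j<b_v$. Each term is at most $r$, and the terms with $j\le h$ vanish.

Take $j>h$ with $a_v<j<b_v$, and let $i$ be the first step of the chain with $j_i\ge j$. This step is a record and belongs to $S_v$. If it is a jump, it begins $S_v$, so $j>a_v\ge j_i-\delta$. If it is not a jump, some earlier level exceeds $j_i-\delta$, and that level is less than $j$. In both cases $j_i-\delta<j\le j_i$.

Each record thus accounts for at most $\delta$ nonzero terms, and $\Delta\le k\delta r$. Since $r\le2n/(M-h)$ and $\delta=O(d+1)$, inequality (A.4) gives (5.1). □

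**Proof (Theorem 1).** Apply Lemma 2 with $h=\lfloor m/3\rfloor$ and $M=2h$. If the constant in the theorem is large enough, then $K(x)\le m$ and every deep feature has length at least $m/4$.

Consider a $d$-greedy chain of size $L$ with $k$ distinct deep features. Then $L\ge km/4$. If $k=0$, (5.1) gives $L\ge n-O(\log n)\ge m/4$. In all cases $k+1\le8L/m$, so (5.1) yields
$$n-L=G\le L\cdot O\!\left(\frac{(d+1)n}{m^2}+\frac{\log n}{m}\right).$$
Rearranging proves (5.2). □

**Proof (Corollary 1).** By (5.2),
$$n-L_d(x)\le c(d+1)n^2/m^2+c(n/m)\log n.$$
For the first part take $m=\lceil C'\sqrt n\rceil$, with $C'$ large in terms of $d$ and $\eta$. For the second take $m=\lfloor\eta n\rfloor$. □

**Proof (Lemma 3).** We use two transformations of total programs. Each runs the given program on $\epsilon$ first, so it defines a prefix machine and adds only a constant to the program length. Fix an integer $e$ with $2^{-e}\le1-\Omega_U$.

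*Recoding.* For total $g$ and $\ell\ge e$, let $R_\ell(g)$ be the set of $\ell$-bit strings that admit no step $(f,z)$ with $\tau_\ell(f)\le\tau_\ell(g)$. This set is computable from $\ell$ and $\tau_\ell(g)$. Each such $f$ halts on $\epsilon$ and excludes fewer than $2^{\ell-l(f)}$ strings. Hence $|R_\ell(g)|\ge2^{\ell-e}$.

Define $\hat g$ as follows. If its input is the $i$th element of some $R_\ell(g)$, with $1\le i\le2^{\ell-e}$, it applies $g$ to the $i$th string of length $\ell-e$. On all other inputs it returns $\epsilon$. The program $\hat g$ is total, and $l(\hat g)\le l(g)+c_3$ for a constant $c_3$.

*Merging.* Consider a nonempty total chain from $y$ with features $f_1,\dots,f_s$ of length at most $J$, final string $y'$ and gain $G$. Put $\ell=l(y)$, and choose $i$ to maximize $\tau_\ell(f_i)$. We claim that, for a constant $c_4$:

- **(a)** There are a total program of length at most $J+c_4$ and a parameter that produce $y$, with combined length at most $\ell-G+O(\log(G+1))$.
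- **(b)** If $g$ is total and $\tau_\ell(g)\le\tau_\ell(f_i)$, the same holds for the output $\hat g(y)$, with $l(g)$ added to the combined length.

The program consists of a fixed decoder and $f_i$. The parameter starts with a self-delimiting header giving $s$, $i$, $G$ and the case, (a) or (b). Since $i\le s\le G$, this takes $O(\log(G+1))$ bits. The header is followed by the body
$$g\,f_1\cdots f_{i-1}f_{i+1}\cdots f_s\,y',$$
where $g$ is omitted in case (a).

The decoder adds $G+l(f_i)$ to the length of the body, obtaining a number $\ell'\ge\ell$, and computes $T=\tau_{\ell'}(f_i)$. Each program in the body halts within $T$ steps on all inputs of length at most $\ell$. In particular, it is the unique prefix of the unread body that halts on $\epsilon$ within $T$ steps. The decoder can therefore parse the body and compute $y$. In case (b) it goes on to compute $\tau_\ell(g)$ and $\hat g(y)$.

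On an arbitrary parameter, the decoder returns $\epsilon$ if parsing fails or if a parsed program exceeds $T$ steps. The resulting program is total because $f_i$ is total. This proves (a) and (b).

*Choosing $q$.* Among all steps $(g,z)$ from $p$ with $g$ total and $l(g)\le J+c_4$, choose one with the largest gain $\Gamma$. We may take it to be canonical. If there is no such step, put $\Gamma=0$.

Suppose first that $\Gamma\le c_3+e$, and set $q=p$. Consider a nonempty total chain from $q$ with features of length at most $J$ and gain $G$. By (a) and the maximality of $\Gamma$,
$$G-O(\log(G+1))\le\Gamma\le c_3+e.$$
Hence $G=O(1)$, and the chain has $O(1)$ steps.

Suppose now that $\Gamma>c_3+e$. Put $\ell=l(z)+e$, and let $q\in R_\ell(g)$ correspond to $z$ in the definition of $\hat g$. Then $(\hat g,q)$ is a step from $p$, and $l(\hat g)\le J+c_3+c_4$. The step is canonical because the correspondence preserves order and $p\ne\epsilon$.

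Again consider a nonempty total chain from $q$ with features of length at most $J$ and gain $G$. Since $q\in R_\ell(g)$, its first feature satisfies $\tau_\ell(f_1)>\tau_\ell(g)$. So (b) applies and describes $p=\hat g(q)$ with combined length at most
$$l(g)+l(z)+e-G+O(\log(G+1)).$$
By the maximality of $\Gamma$, this is at least $l(g)+l(z)$. Once more $G=O(1)$, and the chain has $O(1)$ steps. □

**Proof (Theorem 2).** Let $c_5$ be an integer constant for Lemma 3. Put $D=\lfloor d/2\rfloor$. We may assume $D\ge1$ and $D+c_5\le d$. We build the chain in phases. Before phase $i$, the current string $p$ satisfies $\varphi(p)\ge(i-1)D$, which is trivial for $i=1$.

In phase $i$, apply Lemma 3 with the bound $iD$ and take the step it provides, if any. This step is $d$-greedy, since
$$iD+c_5\le(i-1)D+d\le\varphi(p)+d.$$
Then take canonical steps with shortest total features for as long as these have length at most $iD$. By Lemma 3 there are at most $c_5$ such steps. Afterwards the current string satisfies $\varphi(p)>iD$.

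Stop after the first phase $i$ for which $J=iD$ is at least $c_1m$. Then $J=O(m)$. We have used $s=O(m/d)$ features, each of length at most $J+c_5$. Their total length is $F=O(m^2/d)$.

Let $p$ be the current string, and let $x^*$ be a shortest program for $x$. Put $t_0=B(J+c_5+c_1)$. By Lemma 1(2), every feature used so far has $\tau_n(f)\le t_0$. The program $x^*$ also halts within $t_0$ steps. Given any $t\ge t_0$, we can thus parse $x^*f_1\cdots f_s$, compute $x$, and recover the successive canonical parameters by searching among shorter strings. Cutting off all simulations at time $t$ makes this procedure total.

By Lemma 1(1), a total program of length at most $J+O(1)\le J+d$ therefore produces $p$ from a parameter of length at most $m+F$. If $l(p)>J+d+m+F$, this is a step from $p$. It is $d$-greedy because $\varphi(p)>J$, and we append it. Otherwise we stop at $p$. In either case the size is at most
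$$2F+J+d+m=O(m^2/d).\qquad\square$$

**Proof (Corollary 2).** The empty chain has size $n$, so Theorem 2 gives the upper bound. In the stated range, the denominator in (5.2) is $O(1+dn/m^2)$, which gives the lower bound. □

**Proof (Theorem 3).** Apply Lemma 2 with
$$n=m^2,\qquad h=\lceil(1-\eta/2)m\rceil,\qquad M=\lfloor(1-\eta/4)m\rfloor.$$
For large $m$ we have $K(x)\le m$. A chain of size at most $n/2$ has gain at least $m^2/2$, while (5.1) bounds its gain by $O((k+1)(d+1)m/\eta)$. Hence it has $k\ge\gamma m$ distinct deep features, for some $\gamma>0$ depending on $d$ and $\eta$.

Let $z$ be the first string of length $h+1$ with $K(z)>h$. From $n$, $h$ and a deep feature $f$ we can compute $\tau_n(f)>B(h)$, and hence $z$. Thus $K(z|f)=O(\log m)$ and $I(f:z)\ge h-O(\log m)$.

For two deep features $f$ and $g$, we have $K(g|f)\le K(z|f)+K(g|z)+O(1)$. Symmetry of information now gives
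$$I(f:g)\ge I(z:g)-O(\log m)\ge I(g:z)-O(\log m)\ge h-O(\log m).$$
This is at least $(1-\eta)m$ for large $m$. □
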